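# Concentration inequalities for Poisson point processes by a change of intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kroll's concentration inequalities for suprema of compensated Poisson integrals. An exponential moment of the supremum is compared with the expected supremum at a different intensity. The comparison requires one differentiation and Jensen's inequality, and it treats right-hand and left-hand side deviations together. It yields Bennett's inequality on both sides, which is stronger than the original statements.

**Keywords.** Poisson point process, concentration inequality, Bennett's inequality, interpolation

## 1. Introduction

Suprema of integrals with respect to a Poisson point process (PPP) govern the stochastic error of many intensity estimators. To calibrate such estimators, one needs to bound the deviations of a supremum $Z$ in terms of two accessible quantities: its mean $\mathbb EZ$ and the largest variance $V$ of a single integral.

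For independent random variables, bounds of this kind originate with Talagrand [Tal96]. Good constants were later obtained through Ledoux's entropy method [Led96], beginning with Massart [Mas00]. For identically distributed variables, Rio [Rio02] reached the variance factor $V+2\mathbb EZ$, and Bousquet [Bou02] proved Bennett's inequality with this factor for right-hand side deviations. Klein and Rio [KR05] treated both sides for variables that need not be identically distributed, with the same variance factor but weaker rate functions.

In the Poisson setting, Reynaud-Bouret [RB03] established the counterpart of Massart's results, and Kroll [Kro16] that of the results of Klein and Rio. Kroll splits the process into many independent pieces, repeats the entropy argument of [KR05], and controls the error caused by pieces with more than one point. The left-hand side requires a second argument, based on a compensated supremum and numerical estimates. One can also approximate the PPP by binomial processes and pass to the limit in [KR05] or, for the right-hand side, in [Bou02]. That route leaves the whole difficulty in the cited theorems.

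The proof given here uses no entropy or logarithmic Sobolev inequality, no discretization of the process, and no earlier concentration result. Write $m(r)$ for the expected supremum when the intensity is multiplied by $r$, and put $\kappa=e^{|t|}-|t|-1$. Whenever $c=1+2\kappa/t$ is non-negative, we show that

$$\log\mathbb E e^{tZ}\le t\,m(c)+\kappa V. \tag{1}$$

Thinning gives $t\,m(c)\le tc\,\mathbb EZ$, and Bennett's inequality follows. When $c<0$, it suffices to consider a single integral.

Several ingredients are borrowed. Following the exponential of a conditional expectation as the process is revealed is the classical martingale method; see [CIS76] for Gaussian processes, [Wu00, HP02] for related arguments on Poisson space, and [Mar19] for a martingale approach to empirical processes. Vitale's Gaussian inequality [Vit96] is a model for comparing an exponential moment with an expected supremum. The monotonicity of $y^2-2y$ for $y\le1$ is the device behind the factor $V+2\mathbb EZ$ in [Rio02, Bou02]; see also [BLM13, Chapters 11–12].

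The step we add is to give the unrevealed part of the process the intensity factor $c$. The resulting right-hand side bound is the Poisson limit of Bousquet's, so only its proof is claimed as new. We know of no earlier source for the left-hand side bound with Bennett's constants.

Section 2 states the results. The main theorem is proved in Appendix A, and Appendix B derives from it the concentration inequalities of [Kro16, Section 2].

## 2. Concentration inequalities for Poisson point processes

Throughout, $N$ is a PPP on a Polish space $\mathbb X$ whose intensity measure $\Lambda$ is finite, and $\mathcal S$ is a non-empty countable class of measurable functions $\mathbb X\to[-1,1]$. Writing $\mu(s)=\int s\,d\mu$, we set

$$I(s)=N(s)-\Lambda(s),\qquad Z=\sup_{s\in\mathcal S}I(s),\qquad L_Z(t)=\log\mathbb Ee^{tZ},$$

$$V=\sup_{s\in\mathcal S}\operatorname{Var}I(s)=\sup_{s\in\mathcal S}\Lambda(s^2),\qquad \upsilon=2\mathbb EZ+V.$$

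Since each $I(s)$ is centred, $\mathbb EZ\ge0$. If $\upsilon=0$, then $Z=0$ almost surely, so we assume $\upsilon>0$. Finally, let

$$\phi(t)=e^t-t-1,\qquad h(y)=(1+y)\log(1+y)-y.$$

**Theorem 2.1.**

a) *For every $t\in\mathbb R$,*

$$L_Z(t)\le t\,\mathbb EZ+\upsilon\,\phi(|t|).$$

b) *For every $x\ge0$ and either choice of sign,*

$$\mathbb P\big(\pm(Z-\mathbb EZ)\ge x\big)\le\exp\big(-\upsilon h(x/\upsilon)\big)\le\exp\Big(-\frac{x^2}{2\upsilon+2x/3}\Big).$$

**Remark 2.2.** Statement a) is an equality for $\mathcal S=\{1\}$ and $t\ge0$, and for $\mathcal S=\{-1\}$ and $t\le0$. Hence $\phi(|t|)$ cannot be lowered at any $t$. Expanding a) at $t=0$ gives $\operatorname{Var}Z\le\upsilon$.

The next two corollaries are Theorems 2.1 and 2.6 of [Kro16].

**Corollary 2.3** (Right-hand side deviations). *For all $t,x\ge0$,*

a) $\displaystyle L_Z(t)\le t\,\mathbb EZ+\frac{t\upsilon}2\Big(\exp\big((e^{2t}-1)/2\big)-1\Big)$,

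b) $\displaystyle \mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac x4\log\big(1+2\log(1+x/\upsilon)\big)\Big)$,

c) $\displaystyle \mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{\upsilon+\sqrt{\upsilon^2+3\upsilon x}+3x/2}\Big)\le\exp\Big(-\frac{x^2}{2\upsilon+3x}\Big)$.

**Corollary 2.4** (Left-hand side deviations). *For all $t,x\ge0$,*

a) $\displaystyle L_Z(-t)\le-t\,\mathbb EZ+\frac\upsilon9\,(e^{3t}-3t-1)$,

b) $\displaystyle \mathbb P(Z\le\mathbb EZ-x)\le\exp\Big(-\frac\upsilon9\,h\Big(\frac{3x}\upsilon\Big)\Big)$,

c) $\displaystyle \mathbb P(Z\le\mathbb EZ-x)\le\exp\Big(-\frac{x^2}{\upsilon+\sqrt{\upsilon^2+2\upsilon x}+x}\Big)\le\exp\Big(-\frac{x^2}{2\upsilon+2x}\Big)$.

**Remark 2.5.** Independent PPPs $N^1,\dots,N^n$ with finite intensity measures $\Lambda^1,\dots,\Lambda^n$ form a single PPP on $\mathbb X\times\{1,\dots,n\}$. All the statements above therefore hold for $Z=\sup_s\sum_k(N^k(s^k)-\Lambda^k(s^k))$, where $s=(s^1,\dots,s^n)$ ranges over a countable class of measurable maps into $[-1,1]^n$ and $V=\sup_s\sum_k\Lambda^k((s^k)^2)$. This gives Corollary 2.5 of [Kro16].

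## Appendix A. Proof of Theorem 2.1

### A.1. Notation and preparatory results

We record two standard facts about PPPs, with proofs. The letter $\mu$ denotes a finite sum of Dirac measures on $\mathbb X$, and $|\mu|$, $|\Lambda|$ denote total masses. For $r\ge0$, let $N_r$ be a PPP with intensity measure $r\Lambda$. For a measurable function $F(\mu)$ growing at most exponentially in $|\mu|$, put

$$D_xF(\mu)=F(\mu+\delta_x)-F(\mu),\qquad P_rF(\mu)=\mathbb EF(\mu+N_r).$$

Clearly $D_xP_r=P_rD_x$.

Call a family $(F_u)_{u\in[0,1]}$ of such functions *regular* if there is a constant $K$ such that, for every $\mu$, the map $u\mapsto F_u(\mu)$ is right differentiable on $[0,1)$ and has supremum norm and Lipschitz constant at most $Ke^{K|\mu|}$. A dot denotes the right derivative in $u$.

The first lemma is the usual rule for differentiating with respect to the intensity (cf. [LP17, Chapter 19]).

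**Lemma A.1.** *If $(F_u)$ is regular and $\rho:[0,1]\to[0,\infty)$ is affine, then $(P_{\rho(u)}F_u)$ is regular, with right derivative*

$$P_{\rho(u)}\Big[\dot F_u+\dot\rho\int D_xF_u\,d\Lambda(x)\Big].$$

*Proof.* Let $AF(\mu)=\int F(\mu+\delta_x)\,d\Lambda(x)$ and $p_k(r)=e^{-r|\Lambda|}r^k/k!$. Conditioning on the number of points gives

$$P_{\rho(u)}F_u=\sum_{k\ge0}p_k(\rho(u))\,A^kF_u.$$

The supremum norm and Lipschitz constant of $u\mapsto A^kF_u(\mu)$ are at most $Ke^{K|\mu|}(e^K|\Lambda|)^k$. Moreover, $p_k(\rho(u))\le(\max\rho)^k/k!$ and $p_k'=p_{k-1}-|\Lambda|p_k$, where $p_{-1}=0$. So the supremum norms and Lipschitz constants of the terms sum to at most a constant times $e^{K|\mu|}$. By dominated convergence, we may differentiate from the right under the sum and the integrals. The result is

$$\sum_{k\ge0}p_k(\rho(u))\,A^k\big[\dot F_u+\dot\rho\,(AF_u-|\Lambda|F_u)\big],$$

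which is the stated expression. ∎

**Lemma A.2.** *Let $m(r)=\mathbb E\sup_{s\in\mathcal S}(N_r(s)-r\Lambda(s))$. Then $m(pr)\ge p\,m(r)$ for $r\ge0$ and $p\in[0,1]$.*

*Proof.* Construct $N_{pr}$ by keeping each point of $N_r$ independently with probability $p$. Then

$$\mathbb E\big[N_{pr}(s)-pr\Lambda(s)\,\big|\,N_r\big]=p\,\big(N_r(s)-r\Lambda(s)\big).$$

The conditional expectation of a supremum is at least the supremum of the conditional expectations. Taking expectations finishes the proof. ∎

### A.2. Proof of Theorem 2.1

We begin with a). Since $|I(s)|\le|N|+|\Lambda|$ and $|N|$ has all exponential moments, dominated convergence allows us to assume that $\mathcal S$ is finite. The case $t=0$ is trivial. Fix $t\ne0$ and set

$$\kappa=\phi(|t|),\qquad c=1+2\kappa/t.$$

The claim then reads

$$L_Z(t)\le tc\,\mathbb EZ+\kappa V. \tag{2}$$

Comparing power series term by term, we have

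$$\phi(ty)\le\kappa y^2\qquad\text{for }|y|\le1. \tag{3}$$

If $c<0$, then $t<0$ and $tc\,\mathbb EZ\ge0$. For any $s\in\mathcal S$, the formula for the Laplace transform of a Poisson integral and (3) give

$$L_Z(t)\le\log\mathbb Ee^{tI(s)}=\int\phi(ts)\,d\Lambda\le\kappa V,$$

so (2) holds. From now on, let $c\ge0$. For $u\in[0,1]$, define

$$F_u(\mu)=\max_{s\in\mathcal S}\big\{\mu(s)-\big(u+c(1-u)\big)\Lambda(s)\big\},$$

$$W_u=P_{c(1-u)}F_u,\qquad G(u)=\mathbb E\,e^{tW_u(N_u)}.$$

Thus a process of intensity $u\Lambda$ is averaged outside the exponential, and an independent one of intensity $c(1-u)\Lambda$ is averaged inside it. In particular,

$$G(0)=e^{t\,m(c)},\qquad G(1)=\mathbb Ee^{tZ}.$$

*A pointwise estimate.* Fix $\mu$ and $u<1$. As $F_u(\mu)$ is a maximum of finitely many affine functions of $u$, a single $s\in\mathcal S$ attains it throughout some interval $[u,u+\varepsilon]$. For this $s$,

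$$t\dot F_u(\mu)=t(c-1)\Lambda(s)=2\kappa\Lambda(s).$$

Adding a point at $x$ changes the term indexed by $s$ by $s(x)$, and raises no term by more than $1$. Hence $y=D_xF_u(\mu)$ satisfies $-1\le s(x)\le y\le1$. By (3), and because $y^2-2y$ is decreasing for $y\le1$,

$$e^{ty}-1-tcy=\phi(ty)-2\kappa y\le\kappa(y^2-2y)\le\kappa\big(s(x)^2-2s(x)\big).$$

Integrate over $x$ and add $t\dot F_u(\mu)$. The terms linear in $s$ cancel and leave $\kappa\Lambda(s^2)$. Therefore, at every $\mu$,

$$t\dot F_u+\int\big(e^{tD_xF_u}-1-tc\,D_xF_u\big)\,d\Lambda(x)\le\kappa V. \tag{4}$$

*The derivative of $G$.* The family $(F_u)$ is regular, and so is $(W_u)$ by Lemma A.1. Since $|W_u(\mu)|\le|\mu|+2(1+c)|\Lambda|$, the family $(e^{tW_u})$ is regular too. Apply Lemma A.1 to it with $\rho(u)=u$ and evaluate at $\mu=0$. This shows that $G$ is Lipschitz and that

$$\dot G(u)=\mathbb E\big[e^{tW_u(N_u)}R_u(N_u)\big],\qquad\text{where}\quad R_u=t\dot W_u+\int\big(e^{tD_xW_u}-1\big)\,d\Lambda(x).$$

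Lemma A.1 with $\rho(u)=c(1-u)$ and Jensen's inequality give, respectively,

$$\dot W_u=P_{c(1-u)}\Big[\dot F_u-c\int D_xF_u\,d\Lambda(x)\Big],\qquad e^{tD_xW_u}\le P_{c(1-u)}\,e^{tD_xF_u}.$$

So $R_u$ is at most $P_{c(1-u)}$ applied to the left-hand side of (4), and hence $R_u\le\kappa V$. It follows that $\dot G\le\kappa VG$, and thus $G(1)\le e^{\kappa V}G(0)$. This is (1).

*Return to the original intensity.* If $t>0$, then $c>1$, and Lemma A.2 with $r=c$, $p=1/c$ gives $m(c)\le c\,m(1)$. If $t<0$, then $0\le c<1$, and the lemma with $r=1$, $p=c$ gives $m(c)\ge c\,m(1)$. In both cases $t\,m(c)\le tc\,\mathbb EZ$. Hence (1) implies (2), and a) is proved.

*Proof of b).* By a) and Markov's inequality, both probabilities are at most $e^{-J(x)}$, where

$$J(x)=\sup_{t\ge0}\{tx-\upsilon\phi(t)\}=\upsilon h(x/\upsilon). \tag{5}$$

Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have $\phi(t)\le t^2/(2-2t/3)$ for $0\le t<3$. The choice $t=x/(\upsilon+x/3)$ yields $J(x)\ge x^2/(2\upsilon+2x/3)$. ∎

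## Appendix B. Proofs of Corollaries 2.3 and 2.4

For $t\ge0$, a comparison of Taylor coefficients shows that

$$\phi(t)\le\frac t2\,(e^t-1)\qquad\text{and}\qquad\phi(t)\le\frac19\,\phi(3t). \tag{6}$$

*Statements a).* Both follow from Theorem 2.1 a) and (6). For Corollary 2.3, use also $t\le(e^{2t}-1)/2$.

*Statements b).* Take $t=\log(1+x/\upsilon)$ in (5). The first inequality in (6) gives $\upsilon\phi(t)\le tx/2$, so

$$J(x)\ge\frac{tx}2\ge\frac x4\log(1+2t).$$

This proves Corollary 2.3 b). The second inequality in (6) gives

$$J(x)\ge\sup_{t\ge0}\Big\{tx-\frac\upsilon9\phi(3t)\Big\}=\frac\upsilon9\,h\Big(\frac{3x}\upsilon\Big),$$

which proves Corollary 2.4 b).

*Statements c).* For $a\in\{3/2,1\}$,

$$2\upsilon+\frac{2x}3\le\upsilon+\sqrt{\upsilon^2+2a\upsilon x}+ax\le2\upsilon+2ax.$$

Together with Theorem 2.1 b), the case $a=3/2$ proves Corollary 2.3 c), and the case $a=1$ proves Corollary 2.4 c). ∎
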